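\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Sc}{\mathcal S_{\rm cert}}

\begin{document}

\title{A Short Convergence Proof for Fisher-Majorized
Certified Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modares introduced a Fisher-majorized policy iteration for a sample-average
linear quadratic regulator (LQR) cost over polytopes of robustly stabilizing
gains. This paper gives a shorter proof of his three theorems on that
iteration, with unchanged constants. Inside the Fisher region, a quadratic
model majorizes the cost change. If the gradient error bound tends to zero and
the curvature error bound stays bounded, every accumulation point is stationary
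on the final polytope and the Fisher truncation stops. If evaluation is
eventually exact, the iterates converge. If the limit is also an interior
point, the objective gap eventually contracts linearly to a dispersion floor.
The proof rests on one sum-of-squares identity and one elementary vector
inequality. The only nonelementary input is the classical \L{}ojasiewicz
gradient inequality, which is applied on the faces of the polytope and serves
only to show that the whole sequence converges.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns domain-randomized LQR synthesis, in which
one gain is chosen to perform well on average over uncertain models. Gradient
methods for this problem are studied in \cite{Fujinami,NguyenLe}. Pasdar and
Adib Yaghmaie \cite{Pasdar} analyze a policy iteration that stabilizes the
sampled models, and obtain a linear rate under gradient dominance.
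Modares \cite{Modares} certifies stability on the whole uncertainty set and
needs no gradient dominance. His proof, the only earlier one that we know,
passes through six lemmas and three propositions. It then invokes the nonsmooth
Kurdyka--\L{}ojasiewicz property of semialgebraic functions and the abstract
convergence theorem of \cite{ABS}.

This paper reproves Theorems~1--3 of \cite{Modares}, under the same numbers,
using three short lemmas. The cost difference, the Sylvester model, and the
dispersion are all read off from one sum of squares. The majorization
(Theorem~\ref{thm:major}) follows from
\begin{equation}
\big|\|p+q\|^2-\|q\|^2\big|\le\|p\|^2+2\|p\|\|q\|,
\label{eq:elem}
\end{equation}
applied once to the covariance and once to the cost. Convergence under exact
evaluation (Theorem~\ref{thm:conv}) is reduced to a smooth question, because
each iterate is an unconstrained minimizer of the model along some face of the
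polytope. The rate at an interior limit (Theorem~\ref{thm:rate}) follows by
discarding a nonnegative term from the cost difference.

Compared with \cite{Modares}, the argument needs no projection or nuclear-norm
estimates, no separate dispersion identities, no nonsmooth
Kurdyka--\L{}ojasiewicz theory, and no abstract convergence theorem. The
algorithm, the statements, the plan of proving majorization before descent, and
the comparison of two Lyapunov series are due to \cite{Modares}. The cost
difference goes back to \cite{Fazel} and is extended to measurement noise in
\cite{Modares}. The Lagrangian from which we derive it is classical and appears
in \cite{Pasdar}. The finite-length argument is \L{}ojasiewicz's, with a
discrete version in \cite{AMA}. Restriction to faces is a simple instance of
the stratification idea of \cite{BDLS}, and the compactness step follows
\cite{BST}. We do not revisit the sampling bounds of \cite{Modares}.

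\vspace{3pt}
\noindent\textbf{Notations:}
Gains $K,D$ are identified with their vectorizations $k,d$. The symbol
$\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit
ball, and $\mathsf N_{\mathcal S}(k)$ is the normal cone to $\mathcal S$ at
$k$. We write $\pm Y\preceq Z$ for $-Z\preceq Y\preceq Z$.

\section{Problem Formulation}
\subsection{Model and Certified Uncertainty}
Consider the system
\[
x_{\tau+1}=A(\eta)x_\tau+B(\eta)u_\tau+\omega_\tau,\qquad
u_\tau=K(x_\tau+\upsilon_\tau),
\]
where $A,B$ are affine in $\eta\in\mathcal P$, and $\mathcal P$ is a finite
union of compact polytopic cells $\mathcal P_\ell$. The covariances of
$\omega_\tau$ and $\upsilon_\tau$ are bounded by $\bar W\succ0$ and
$\bar V\succeq0$. The cost weights are $Q\succeq0$ and $R\succ0$. Suppressing
$\eta$, set $A_K:=A+BK$ and
\[
S_K:=Q+K^\top RK,\qquad \Omega_K:=\bar W+BK\bar VK^\top B^\top .
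\]
When $A_K$ is Schur, define $P_K$, $X_K$, and the cost $\bar J$ by
\begin{gather}
P_K=S_K+A_K^\top P_KA_K,\quad X_K=\Omega_K+A_KX_KA_K^\top,
\label{eq:lyap}\\
\bar J(K):=\tr(P_K\Omega_K)+\tr(S_K\bar V)\ge0.\nonumber
\end{gather}

\subsection{Sample-Average Objective}
Fix a batch $\eta_1,\dots,\eta_N\in\mathcal P$, and assign each point to a cell
that contains it. A subscript $N$ denotes the batch average. The objective is
$f_N:=\bar J_N$, with gradient $\mathbf g_N$. The equations \eqref{eq:lyap} are
linear systems with coefficients polynomial in $K$. Hence, $f_N$ is rational
and analytic on the open set of gains that stabilize the batch.

\section{Robust-Stability Certification}
There are finitely many certificate families. Family $j$ gives cell $\ell$ a
factor $\lambda_{\ell j}\in(0,1)$ and a polytope
\[
\mathcal X_{\ell j}=\{x:w^\top x\le1\ \ \forall w\in\mathcal H_{\ell j}\}
\subseteq\rho_{\ell j}\mathbb B,
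\]
with $\mathcal H_{\ell j}$ finite. Let $\mathcal C_j$ be the set of gains, in a
fixed compact polytope, that satisfy
$A_K\mathcal X_{\ell j}\subseteq\lambda_{\ell j}\mathcal X_{\ell j}$ for all
$\ell$ and all $\eta\in\mathcal P_\ell$. Testing vertices suffices, so
$\mathcal C_j$ is a compact polytope. Put $\Sc:=\bigcup_j\mathcal C_j$.

For $K\in\mathcal C_j$, let $\lambda_{\ell j}(K)\le\lambda_{\ell j}$ be the
least factor for which this inclusion holds on cell $\ell$. Let
$\bar\omega_{\ell j}(K)$ be the maximum of $w^\top\Omega_Kw$ over
$w\in\mathcal H_{\ell j}$ and $\eta\in\mathcal P_\ell$. Define
\[
\bar x_\ell(K):=\min_{j:\,K\in\mathcal C_j}
\frac{\rho_{\ell j}^2\,\bar\omega_{\ell j}(K)}{1-\lambda_{\ell j}(K)^2}.
\]
These numbers are bounded on $\Sc$. Let $\bar x$ be any common upper bound, for
example the constant $\bar x$ of \cite{Modares}.

\begin{lemma}\label{lem:cert}
If $K\in\Sc$ and $\eta\in\mathcal P_\ell$, then $A_K$ is Schur and
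$\bar W\preceq X_K\preceq\bar x_\ell(K)I$.
\end{lemma}
\begin{proof}
Take $j$ with $K\in\mathcal C_j$, and drop the indices and the argument $K$.
Then, $A_K^s\mathcal X\subseteq\lambda^s\rho\,\mathbb B$ for all $s\ge0$, and
$0$ is interior to $\mathcal X$, so $A_K$ is Schur. By Cauchy--Schwarz,
$\Omega_K^{1/2}\mathbb B\subseteq\sqrt{\bar\omega}\,\mathcal X$, whence
$\|A_K^s\Omega_K^{1/2}\|^2\le\lambda^{2s}\rho^2\bar\omega$. Both bounds now
follow from $X_K=\sum_{s\ge0}A_K^s\Omega_K(A_K^s)^\top$.
\end{proof}

\section{Fisher-Majorized Certified Policy Iteration}
This section derives the cost identity, turns it into an upper model, and then
describes the iteration.

\subsection{Exact Cost Difference}
For a realization with $A_K$ Schur, set
\begin{gather*}
\mathcal R_K:=R+B^\top P_KB,\qquad
\mathcal E_K:=\mathcal R_KK+B^\top P_KA,\\
\mathbf M_K:=2(X_K+\bar V)\otimes\mathcal R_K .
\end{gather*}
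The Sylvester model is
$\mathfrak q_K(D):=\langle\nabla\bar J(K),D\rangle+\frac12d^\top\mathbf M_Kd$.
For $Y\succeq0$, consider the sum of squares
\begin{align*}
\mathfrak h_K(D;Y):={}&
\big\|(\mathcal R_K^{1/2}D+\mathcal R_K^{-1/2}\mathcal E_K)Y^{1/2}\big\|_F^2\\
&+\big\|\mathcal R_K^{1/2}(K+D)\bar V^{1/2}\big\|_F^2,
\end{align*}
which is affine and nondecreasing in $Y$.

\begin{lemma}\label{lem:id}
Let $A_K$ be Schur and $K'=K+D$. Then,
\begin{align}
\bar J(K')-\bar J(K)&=\mathfrak h_K(D;X_{K'})-\mathfrak h_K(0;X_{K'}),
\label{eq:exact}\\
\mathfrak q_K(D)&=\mathfrak h_K(D;X_K)-\mathfrak h_K(0;X_K),
\label{eq:frozen}
\end{align}
where \eqref{eq:exact} requires $A_{K'}$ to be Schur.
\end{lemma}
\begin{proof}
For a gain $G$, define
\begin{align*}
\Lambda(G,Y):={}&\tr\big(S_G(Y+\bar V)\big)\\
&+\tr\big(P_K(A_GYA_G^\top+\Omega_G-Y)\big).
\end{align*}
By \eqref{eq:lyap}, $\Lambda(K,Y)=\bar J(K)$ for every $Y$. For stabilizing
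$G$, it also gives $\Lambda(G,X_G)=\tr(S_G(X_G+\bar V))$. This value does not
depend on $K$, and the choice $K=G$ shows that it is $\bar J(G)$. Thus, the
left side of \eqref{eq:exact} is $\Lambda(K',X_{K'})-\Lambda(K,X_{K'})$. Up to
terms free of $G$, both $\Lambda(G,Y)$ and $\mathfrak h_K(G-K;Y)$ equal
\[
\tr\big(G^\top\mathcal R_KG(Y+\bar V)\big)+2\tr(G^\top B^\top P_KAY).
\]
This proves \eqref{eq:exact}. The right side of \eqref{eq:frozen} is quadratic
in $d$, vanishes at $0$, and has Hessian $\mathbf M_K$. Its gradient at $0$ is
$\nabla\bar J(K)$ by \eqref{eq:exact}, since $X_{K'}\to X_K$ as $D\to0$.
\end{proof}

\subsection{Fisher Region and Certified Upper Model}
Fix $\bar\phi_\ell\in(0,1)$, $\varsigma,\epsilon_I>0$, and
$\epsilon_\psi,\epsilon_\xi\ge0$. For $K\in\Sc$ and $\eta\in\mathcal P_\ell$,
define
\begin{gather*}
\mathbf F_K:=(X_K+\bar V)\otimes B^\top\bar W^{-1}B,\qquad
\mathfrak I:=d^\top\mathbf F_Kd,\\
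\mathbf A_K:=X_K\otimes\mathcal R_K,\qquad a:=d^\top\mathbf A_Kd,\\
\psi:=\tr(\mathcal E_K^\top\mathcal R_K^{-1}\mathcal E_KX_K),\quad
\xi:=\|\bar W^{-1/2}X_K\bar W^{-1/2}\|,\\
\phi:=\mathfrak I+2\sqrt{\mathfrak I(\xi-1)},\\
c_\ell:=\frac{\bar x_\ell(K)}{\lambda_{\min}(\bar W)}-1,\qquad
b_\ell:=\sqrt{c_\ell+\bar\phi_\ell}-\sqrt{c_\ell}.
\end{gather*}
The Fisher region is $\{d:\Gamma_K(d)\le1\}$, where $\Gamma_K(d)$ is the
maximum, over $\ell$ and $\eta\in\mathcal P_\ell$, of
\[
b_\ell^{-2}\Big[\epsilon_I\|d\|^2
+(\bar x_\ell(K)+\|\bar V\|)\|\bar W^{-1/2}BD\|_F^2\Big].
\]
The modified curvature is
\begin{align*}
\mathbf H_K&:=\mathbf M_K+\frac{2\bar\phi_\ell}{1-\bar\phi_\ell}\mathbf A_K
+2\beta(\varsigma\mathbf F_K+\varsigma^{-1}\mathbf A_K),\\
\beta&:=\frac{\sqrt{\psi+\epsilon_\psi}}{1-\bar\phi_\ell}
\Big(b_\ell+2\sqrt{\xi-1+\epsilon_\xi}\Big).
\end{align*}
In the notation of \cite{Modares}, $b_\ell^2=2\Delta_\ell^{\rm u}(K)$ and
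$\mathbf H_K=\mathbf H_K^{\rm e}$. By convexity, our maxima over cells equal
the vertex maxima used there.

The matrices $P_K,X_K$ are continuous on the compact set $\Sc\times\mathcal P$.
Since $c_\ell$ is bounded, $b_\ell\le1$ is bounded away from zero. Hence, with
$\sigma_0:=\lambda_{\min}(R)\lambda_{\min}(\bar W)$, there is a constant $C_0$
such that, on this set,
\begin{equation}
2\sigma_0I\preceq\mathbf M_K\preceq\mathbf H_K\preceq C_0I,\quad
\Gamma_K(d)\le C_0\|d\|^2.
\label{eq:unif}
\end{equation}

\begin{theorem}\label{thm:major}
Let $K\in\Sc$ and $\Gamma_K(d)\le1$. Then, for every $\ell$ and
$\eta\in\mathcal P_\ell$, one has $\phi\le\bar\phi_\ell$, the matrix $A_{K+D}$
is Schur, and
\begin{multline}
\big|\bar J(K+D)-\bar J(K)-\mathfrak q_K(D)\big|\\
\le\frac{\phi}{1-\phi}\big(a+2\sqrt{a\psi}\big)
\le\tfrac12d^\top(\mathbf H_K-\mathbf M_K)d.
\label{eq:major}
\end{multline}
\end{theorem}
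\begin{proof}
See Appendix~\ref{app:major}.
\end{proof}

The further hypothesis $K+D\in\Sc$ of \cite{Modares} is not needed.

\subsection{Check-and-Correct Step}
Starting from $K_0\in\Sc$, iteration $t$ has four stages.

\emph{Evaluation.} Obtain $\widetilde{\mathbf g}_t$, a symmetric
$\widetilde{\mathbf H}_t$, and radii satisfying
\begin{equation}
\|\widetilde{\mathbf g}_t-\mathbf g_N(K_t)\|\le\epsilon_t^g,\qquad
\|\widetilde{\mathbf H}_t-\mathbf H_{N,K_t}\|\le\epsilon_t^H.
\label{eq:eval}
\end{equation}
Evaluation is \emph{exact} if both radii are zero. Put
$\mathbf H_t:=\widetilde{\mathbf H}_t+\epsilon_t^HI\succeq\mathbf H_{N,K_t}$
and
\[
\mathfrak m_t(d):=\widetilde{\mathbf g}_t^\top d+\tfrac12d^\top\mathbf H_td,
\quad
\mathcal U_t(d):=\mathfrak m_t(d)+\epsilon_t^g\|d\|.
\]

\emph{Direction.} Select a polytope $\widehat{\mathcal C}_t\ni k_t$ contained
in some $\mathcal C_j$. The selection may change only finitely often, and
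$\mathcal S$ denotes the final polytope. Let $d_t$ minimize $\mathfrak m_t(d)$
subject to $k_t+d\in\widehat{\mathcal C}_t$. Equivalently, $d_t$ is feasible
and
\begin{equation}
(\widetilde{\mathbf g}_t+\mathbf H_td_t)^\top(k-k_t-d_t)\ge0
\quad\forall k\in\widehat{\mathcal C}_t.
\label{eq:VI}
\end{equation}

\emph{Length.} Set $\alpha_t^{\rm F}:=\Gamma_{K_t}(d_t)^{-1/2}$. Let
$\alpha_t^{\rm c}$ minimize $\mathcal U_t(\alpha d_t)$ over
$0\le\alpha\le\min\{1,\alpha_t^{\rm F}\}$, and put
$\Delta_t^{\rm c}:=-\mathcal U_t(\alpha_t^{\rm c}d_t)\ge0$. If $d_t=0$, take a
null step with $\alpha_t^{\rm F}=\infty$ and $\alpha_t^{\rm c}=1$, so that the
sequence is always infinite.

\emph{Update.} Set $k_{t+1}:=k_t+\alpha_td_t$ with
$\alpha_t=\alpha_t^{\rm c}$. When $\alpha_t^{\rm F}<1$, a line search may
substitute any length that stays in $\widehat{\mathcal C}_t$ and gives no
larger value of $f_N$.

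\begin{remark}
This description covers the algorithm of \cite{Modares}, whose switching and
enrichment budgets limit the changes of $\widehat{\mathcal C}_t$. There, the
estimates come from $m$ sweeps of \eqref{eq:lyap}, started at $S_K$ and
$\Omega_K$. The errors are $(A_K^{m+1})^\top P_KA_K^{m+1}$ and
$A_K^{m+1}X_K(A_K^{m+1})^\top$, which decay geometrically by the proof of
Lemma~\ref{lem:cert}. The radii are bounds on these errors times Lipschitz
constants. The results below hold for any radii satisfying \eqref{eq:eval}.
\end{remark}

\begin{lemma}\label{lem:desc}
Every iterate lies in $\Sc$, and
\begin{multline}
f_N(K_t)-f_N(K_{t+1})\ge\Delta_t^{\rm c}\\
\ge\min\{1,\alpha_t^{\rm F}\}
\big(\sigma_0\|d_t\|^2-\epsilon_t^g\|d_t\|\big).
\label{eq:desc}
\end{multline}
\end{lemma}
\begin{proof}
The iterates are certified because $\widehat{\mathcal C}_t$ is convex. The step
$d=\alpha_t^{\rm c}d_t$ lies in the Fisher region. Averaging \eqref{eq:major}
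and using \eqref{eq:eval} gives
$f_N(k_t+d)-f_N(k_t)\le\mathcal U_t(d)=-\Delta_t^{\rm c}$, and a line search
can only improve on this. Next, \eqref{eq:VI} with $k=k_t$ gives
$\widetilde{\mathbf g}_t^\top d_t\le-d_t^\top\mathbf H_td_t$. By
\eqref{eq:unif}, $\mathfrak m_t(\alpha d_t)\le-\alpha\sigma_0\|d_t\|^2$ for
$\alpha\in[0,1]$. Take $\alpha=\min\{1,\alpha_t^{\rm F}\}$.
\end{proof}

\section{Convergence and Guarantees}
By Lemmas~\ref{lem:cert} and~\ref{lem:desc}, every iterate stabilizes all of
$\mathcal P$ and $f_N(K_t)$ is nonincreasing. We treat convergence first and
the rate second.

\subsection{Stationarity and Whole-Sequence Convergence}
\begin{theorem}\label{thm:conv}
Let $\epsilon_t^g\to0$ and $\sup_t\epsilon_t^H<\infty$.
\begin{enumerate}
\item[(a)] One has $\sum_t\Delta_t^{\rm c}<\infty$ and $d_t\to0$. Every
accumulation point $K_\star$ satisfies
$0\in\mathbf g_N(K_\star)+\mathsf N_{\mathcal S}(k_\star)$. For all large $t$,
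$\alpha_t^{\rm F}\ge1$ and no line search occurs.
\item[(b)] If evaluation is exact for all large $t$, then $\alpha_t=1$ for all
large $t$, and $K_t$ converges to such a point $K_\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Linear Rate With a Dispersion Floor}
Let $\mathfrak h_N(K;D)$ be the batch average of $\mathfrak h_K(D;X_K)$. The
dispersion is $\mathfrak h_N^\star(K):=\min_D\mathfrak h_N(K;D)$. It vanishes
if $\bar V=0$ and the directions $-\mathcal R_K^{-1}\mathcal E_K$ agree across
the batch. Let $\kappa_{\rm e}$ be the least constant with
$\mathbf H_{N,K}\preceq\kappa_{\rm e}\mathbf M_{N,K}$ on $\mathcal S$. By
\eqref{eq:unif}, $1\le\kappa_{\rm e}<\infty$. With
$\bar\xi:=\bar x/\lambda_{\min}(\bar W)\ge1$, set
\[
\mu_N:=\frac1{\bar\xi\kappa_{\rm e}},\qquad
\epsilon_{N,\rm disp}:=\bar\xi\sup_{K\in\mathcal S}\mathfrak h_N^\star(K).
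\]

\begin{theorem}\label{thm:rate}
Suppose that evaluation is exact for all large $t$ and that the limit $K_\star$
is interior to $\mathcal S$. Then, there is $T$ such that, for $t\ge T$, the
direction $d_t$ is the unconstrained minimizer of $\mathfrak m_t$ and the gap
$e_t:=f_N(K_t)-\min_{\mathcal S}f_N$ satisfies
\begin{equation}
e_{t+1}\le(1-\mu_N)e_t+\mu_N\epsilon_{N,\rm disp}.
\label{eq:rate}
\end{equation}
Therefore, $e_t\le(1-\mu_N)^{t-T}e_T+\epsilon_{N,\rm disp}$ and
$\limsup_te_t\le\epsilon_{N,\rm disp}$. If $\mathfrak h_N^\star\equiv0$ on
$\mathcal S$, then $e_t\to0$ linearly.
\end{theorem}
\begin{proof}
Let $t$ be large, and write $K=K_t$ and $\mathbf g=\mathbf g_N(K)$. The point
$k_t+d_t=k_{t+1}$ is interior, so $d_t=-\mathbf H_{N,K}^{-1}\mathbf g$. By
\eqref{eq:desc},
\[
\kappa_{\rm e}(e_t-e_{t+1})
\ge\tfrac{\kappa_{\rm e}}2\mathbf g^\top\mathbf H_{N,K}^{-1}\mathbf g
\ge\tfrac12\mathbf g^\top\mathbf M_{N,K}^{-1}\mathbf g .
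\]
Averaging \eqref{eq:frozen} and minimizing over $D$ shows that the right side
equals $\mathfrak h_N(K;0)-\mathfrak h_N^\star(K)$.

Let $K^\circ$ minimize $f_N$ on $\mathcal S$. Lemma~\ref{lem:cert} gives
$X_{K^\circ}\preceq\bar\xi X_K$. Dropping a nonnegative term in
\eqref{eq:exact} yields
\begin{equation}
\bar J(K)-\bar J(K^\circ)\le\mathfrak h_K(0;X_{K^\circ})
\le\bar\xi\,\mathfrak h_K(0;X_K).
\label{eq:gap}
\end{equation}
Thus, $e_t\le\bar\xi\,\mathfrak h_N(K;0)\le
\bar\xi\kappa_{\rm e}(e_t-e_{t+1})+\epsilon_{N,\rm disp}$, which is
\eqref{eq:rate}. The other claims follow by iteration.
\end{proof}

\begin{remark}
The term dropped in \eqref{eq:gap} is $\mathfrak h_K(K^\circ-K;X_{K^\circ})$.
Since also $X_K\preceq\bar\xi X_{K^\circ}$, its batch average is at least
$\mathfrak h_N^\star(K)/\bar\xi$. Keeping it proves \eqref{eq:rate}, under the
same hypotheses, with the smaller floor
$(1-\bar\xi^{-2})\epsilon_{N,\rm disp}$.
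\end{remark}

\section{Conclusion}
This paper rederived the majorization, convergence, and rate theorems of
\cite{Modares} from Lemma~\ref{lem:id}, inequality \eqref{eq:elem}, and the
smooth \L{}ojasiewicz inequality. As in the original, convergence of the whole
sequence assumes eventually exact evaluation, and the linear rate also assumes
an interior limit.

\appendices
\section{Proof of Theorem~\ref{thm:major}}\label{app:major}
\begin{proof}
Write $K'=K+D$ and $X=X_K$. By Lemma~\ref{lem:cert}, $\xi-1\le c_\ell$ and
\[
\mathfrak I=\|\bar W^{-1/2}BD(X+\bar V)^{1/2}\|_F^2
\le b_\ell^2\Gamma_K(d)\le b_\ell^2 .
\]
Hence, $\phi\le b_\ell^2+2b_\ell\sqrt{c_\ell}=\bar\phi_\ell<1$.

\emph{Covariance.} Let $X^+:=A_{K'}XA_{K'}^\top+\Omega_{K'}$. For a vector $u$
with $u^\top\bar Wu=1$, put
\begin{align*}
p&:=\col(X^{1/2}D^\top B^\top u,\ \bar V^{1/2}D^\top B^\top u),\\
q&:=\col(X^{1/2}A_K^\top u,\ \bar V^{1/2}K^\top B^\top u).
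\end{align*}
Then, $u^\top Xu=1+\|q\|^2$ and $u^\top X^+u=1+\|p+q\|^2$. Moreover,
$\|q\|^2\le\xi-1$ and $\|p\|^2\le\mathfrak I$. So \eqref{eq:elem} gives
\[
\pm(X^+-X)\preceq\phi\bar W\preceq\phi\,\Omega_{K'}.
\]
In particular, $X-A_{K'}XA_{K'}^\top\succeq(1-\phi)\Omega_{K'}\succ0$, and
$A_{K'}$ is Schur. The matrices $X_{K'}-X$ and $X_{K'}$ solve the Lyapunov
equation of $A_{K'}$ with forcing terms $X^+-X$ and $\Omega_{K'}$,
respectively. Comparing the two series gives $\pm(X_{K'}-X)\preceq\phi X_{K'}$.

Diagonalize $X$ and $X_{K'}$ simultaneously, as $X=\sum_iz_iz_i^\top$ and
$X_{K'}=\sum_i\nu_iz_iz_i^\top$ for a basis $(z_i)$. Then,
$|\nu_i-1|\le\phi\nu_i$, and so $|\nu_i-1|\le\phi/(1-\phi)$.

\emph{Cost.} Put $p_i:=\mathcal R_K^{1/2}Dz_i$ and
$q_i:=\mathcal R_K^{-1/2}\mathcal E_Kz_i$, so that $\sum_i\|p_i\|^2=a$ and
$\sum_i\|q_i\|^2=\psi$. Subtracting \eqref{eq:frozen} from \eqref{eq:exact}
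gives
\begin{multline*}
\bar J(K')-\bar J(K)-\mathfrak q_K(D)\\
=\sum_i(\nu_i-1)\big(\|p_i+q_i\|^2-\|q_i\|^2\big).
\end{multline*}
Now \eqref{eq:elem} and Cauchy--Schwarz prove the first inequality in
\eqref{eq:major}. For the second, use
$\phi/(1-\phi)\le\bar\phi_\ell/(1-\bar\phi_\ell)$ on the term $a$. Since
$\phi\le\sqrt{\mathfrak I}\,(b_\ell+2\sqrt{\xi-1})$, the other term satisfies
\[
\frac{2\phi\sqrt{a\psi}}{1-\phi}\le2\beta\sqrt{\mathfrak Ia}
\le\beta(\varsigma\mathfrak I+\varsigma^{-1}a).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We use the \L{}ojasiewicz gradient inequality \cite{Loj},
\cite[Th.~1]{Feehan}. If $f$ is real analytic near a point $z$ of a Euclidean
space, there are $\theta\in[\frac12,1)$ and $c>0$ such that
\begin{equation}
|f(x)-f(z)|^\theta\le c\|\nabla f(x)\|\quad\text{for all $x$ near $z$.}
\label{eq:loj}
\end{equation}
This is trivial if $\nabla f(z)\ne0$ or if the space has dimension zero.

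\begin{proof}
(a) Since $f_N\ge0$, \eqref{eq:desc} gives $\sum_t\Delta_t^{\rm c}<\infty$. The
$d_t$ are bounded, so $\alpha_t^{\rm F}\ge(C_0\|d_t\|^2)^{-1/2}$ is bounded
away from zero. Hence, \eqref{eq:desc} forces $d_t\to0$. It follows that
$\alpha_t^{\rm F}\to\infty$, which ends the line searches. The $\mathbf H_t$
are bounded, so passing to the limit in \eqref{eq:VI} along a subsequence with
$K_t\to K_\star$ gives $\mathbf g_N(K_\star)^\top(k-k_\star)\ge0$ for all
$k\in\mathcal S$.

(b) Throughout, $t$ is large. Then, $\mathcal U_t=\mathfrak m_t$ and
$\alpha_t^{\rm F}\ge1$. Since $d_t$ minimizes $\mathfrak m_t$ on a set
containing the segment $[0,d_t]$, we have $\alpha_t=1$. Let
$f_\infty:=\lim_tf_N(K_t)$ and $\gamma_t:=f_N(K_t)-f_\infty\downarrow0$. By
\eqref{eq:desc},
\[
\delta_t:=\gamma_t-\gamma_{t+1}\ge\sigma_0\|d_t\|^2 .
\]

Each $k_{t+1}$ lies in the relative interior of a face of $\mathcal S$,
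possibly $\mathcal S$ itself. Fix a face $\mathcal F$, consider the $t$ that
belong to it, and let $f$ be the restriction of $f_N$ to the affine hull of
$\mathcal F$. By \eqref{eq:VI}, $\mathbf g_N(K_t)+\mathbf H_td_t$ is orthogonal
to $\mathcal F$. Since $\mathbf g_N$ is Lipschitz on $\mathcal S$,
\begin{align*}
\|\nabla f(k_{t+1})\|
&\le\|\mathbf g_N(K_{t+1})-\mathbf g_N(K_t)-\mathbf H_td_t\|\\
&=O(\|d_t\|)=O(\sqrt{\delta_t}).
\end{align*}
All accumulation points of these $k_{t+1}$ lie in the compact set
$\{k\in\mathcal F:f(k)=f_\infty\}$. Cover it by finitely many open
neighborhoods, centered in it, on which \eqref{eq:loj} holds. They contain all
but finitely many of these iterates. There are finitely many faces, so the
largest exponent $\theta$ that occurs satisfies
$\gamma_{t+1}^\theta=O(\sqrt{\delta_t})$ for all large $t$.

Because $\frac12\le\theta<1$ and $\delta_t\to0$, there is a constant $C$ with
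$\gamma_t^\theta\le\gamma_{t+1}^\theta+\delta_t^\theta\le C\sqrt{\delta_t}$.
If $\delta_t=0$, then $d_t=0$. Otherwise,
\[
\sqrt{\sigma_0}\,\|d_t\|\le\frac{\delta_t}{\sqrt{\delta_t}}
\le\frac{C\delta_t}{\gamma_t^\theta}
\le C\int_{\gamma_{t+1}}^{\gamma_t}r^{-\theta}\,dr .
\]
As $r^{-\theta}$ is integrable at $0$, summation gives
$\sum_t\|k_{t+1}-k_t\|<\infty$. Thus, $K_t$ converges, and its limit is
stationary by (a).
\end{proof}

\begin{thebibliography}{11}
\bibitem{Fujinami}
T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, ``Policy gradient for LQR
with domain randomization,'' arXiv:2503.24371, 2025.

\bibitem{NguyenLe}
A. Nguyen-Le and N. Matni, ``On globally optimal stochastic policy gradient
methods for domain randomized LQR synthesis,'' arXiv:2603.14197, 2026.

\bibitem{Pasdar}
A. Pasdar and F. Adib Yaghmaie, ``Policy iteration for domain randomized linear
quadratic systems,'' arXiv:2609.04794, 2026.

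\bibitem{Modares}
H. Modares, ``Data-driven LQR with uncertainty refinement and domain
randomization---Part~II: Fisher-majorized certified policy iteration,''
arXiv:2610.33795, 2026.

\bibitem{ABS}
H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for
semi-algebraic and tame problems: Proximal algorithms, forward--backward
splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.},
vol.~137, pp.~91--129, 2013.

\bibitem{Fazel}
M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{Proc. Int.
Conf. Mach. Learn.}, 2018.

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of
descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16,
pp.~531--547, 2005.

\bibitem{BDLS}
J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke subgradients of
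stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, pp.~556--572, 2007.

\bibitem{BST}
J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized
minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.},
vol.~146, pp.~459--494, 2014.

\bibitem{Loj}
S. \L{}ojasiewicz, \emph{Ensembles semi-analytiques}. Bures-sur-Yvette, France:
IH\'ES, 1965.

\bibitem{Feehan}
P. M. N. Feehan, ``Resolution of singularities and geometric proofs of the
\L{}ojasiewicz inequalities,'' \emph{Geom. Topol.}, vol.~23, pp.~3273--3313,
2019, arXiv:1708.09775.
\end{thebibliography}

\end{document}
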